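# Generalization error for neural networks learning a chaotic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network with $n$ weights learns a chaotic map of an interval from one orbit observed in Gaussian noise. For almost every chaotic teacher we prove that the excess generalization error accumulated over $M$ examples is $(\lambda+o(1))\ln M$, and we find $\lambda$ at every noise level. If the map has $k$ turning points, then $\lambda=(n+3k)/2$ as long as the observations carry at least half of its entropy. For stronger noise $\lambda$ is given by a variational formula and tends to $(n+k)/2$.

## 1 Introduction

One of the main uses of neural networks is to forecast a time series. The network represents the rule taking one value of the series to the next, and its weights are fitted to a single noisy record. The basic question is how fast the forecast improves as the record grows.

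Shcherbina and Tirozzi [1] start from this application. By the saddle-point method they obtain corrections of order $1/M$ to the errors of a nonlinear perceptron, but their inputs are independent. So are those in Amari's universal learning curve [2]. For independent examples and a regular model with $n$ weights, the excess generalization error summed over $M$ examples is $\frac n2\ln M$ to leading order (Clarke and Barron [3]). For singular analytic models the coefficient can only be smaller (Watanabe [4]).

Much less is known when the inputs are produced by the rule itself. Hung [5] argued, from shadowing and simulations, that the parameter of a quadratic map can be located on one side with precision $M^{-2}$. Horbelt and Timmer [6] found other anomalous scaling laws numerically, and Pisarenko and Sornette [7] compared likelihood and moment methods. McGoff, Mukherjee, Nobel and Pillai [8] proved consistency of maximum likelihood for hyperbolic systems; see also the survey [9]. Baladi, Benedicks and Schnellmann [10] showed that the invariant measure of a unimodal map can respond like the square root of a perturbation. These works do not determine the learning curve.

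Here we determine it for analytic networks with one input, any number $n$ of weights and any number $k$ of turning points:
$$\lambda=\frac{n-k}{2}+k\gamma ,\qquad 1<\gamma\le 2. \tag{1.1}$$
The exponent $\gamma$ is computed for every noise level. The saddle-point picture fails because the statistical distance between two maps has two parts. One is the usual quadratic distance between their weights. The other depends on how long the orbits of their turning points stay together. The students compatible with the data therefore fill a thin layer, with $n-k$ sides of length $M^{-1/2}$ and $k$ sides of length $M^{-\gamma}$.

This picture is suggested by the lamination of Avila, Lyubich and de Melo [11], which the proof does not use. The binding of an orbit to a critical orbit, and the comparison of parameter space with phase space, go back to Benedicks and Carleson [12]. The variational formula for $\gamma$ resembles the exponents of channel resolvability [13].

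Section 2 gives the model and the results. Section 3 derives them from seven propositions, which are proved in Section 4.

## 2 Model and results

Let $J=[-1,1]$, let $\Omega\subset\mathbf R^n$ be a closed cube, and let the output $f_w(x)\in J$ of the network be real analytic on $\Omega\times J$. We assume that $w\mapsto f_w$ and its differential are injective. We also assume that $f_w(\partial J)\subset\partial J$ and that $f_w$ has exactly $k\ge1$ critical points $c_0^1,\dots,c_0^k$, all interior and nondegenerate.

The teacher $w^0$ generates the data
$$y_j=f_{w^0}^j(x^0)+t\eta_j,\qquad j\ge0 .$$
Here $t>0$, the unknown point $x^0$ is uniform in $J$, and the $\eta_j$ are independent standard Gaussian variables. Let $\beta=t^{-2}$, and let $\rho$ be a positive continuous probability density on $\Omega$. The Hamiltonian and the partition functions are
$$H_M(w,x)=\frac12\sum_{j<M}(f_w^j(x)-y_j)^2,\quad Z_M(w)=\frac12\int_Je^{-\beta H_M(w,x)}dx,\quad Z_M=\int\rho(w)Z_M(w)\,dw .$$
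As in [1], the generalization error is $\mathcal G_M=-\ln(Z_{M+1}/Z_M)$. A forecaster who knows $w^0$ still has the error $\mathcal G^0_M=-\ln(Z_{M+1}(w^0)/Z_M(w^0))$. We study the accumulated excess
$$\mathcal R_M=\sum_{j<M}(\mathcal G_j-\mathcal G_j^0)=\ln\frac{Z_M(w^0)}{Z_M}. \tag{2.1}$$

Write $f=f_w$, and let $u(x)$ be the distance from $x$ to the critical set. Put $c_j^a=f^j(c_0^a)$ and $D_j^a=Df^j(c_1^a)$; we often omit $a$. We call $w$ *chaotic* if the following hold for some $C,c>0$.

**(C1)** There is a closed interval $K=f(K)$ whose interior contains the critical points and $f^2(\partial K)$. For every interval $I\subset J$ we have $f^j(I)\supset K$ when $j\ge C(1+|\ln|I||)$.

**(C2)** There is an invariant probability $\mu$ on $K$ with density at least $c$. For Lipschitz $\varphi$ on $J$, the image of $\varphi\,dx$ under $f^j$ is within $Ce^{-cj}\|\varphi\|_{\rm Lip}$ of $(\int\varphi)\mu$ in total variation. A function $\Phi$ of a stationary orbit, with Lipschitz constant $l_j$ in its $j$-th argument, satisfies $Ee^{\Phi-E\Phi}\le e^{C\sum l_j^2}$.

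**(C3)** Each critical orbit satisfies $|D_j|\ge ce^{cj}$ (the Collet–Eckmann condition), $u(c_j)\ge cj^{-C}$ for $j\ge1$, and
$$\lim_{\delta\to0}\liminf_{N\to\infty}\frac1N\sum_{1\le j\le N,\ u(c_j)<\delta}\ln u(c_j)=0 .$$

**(C4)** The $k$ vectors $v^a=\sum_{j\ge0}\partial_wf(c_j^a)/D_j^a$ are linearly independent.

*Remark.* These are standard conditions. Suppose that $f$ is Collet–Eckmann, its periodic orbits repel, its critical orbits are infinite, and it is topologically mixing on an interval containing the critical points. Then (C1) and (C2) hold [14–18]. Among such $w$ satisfying (C4), almost all satisfy (C3) [19, 20].

Consider in particular even unimodal maps with negative Schwarzian derivative, such as the logistic family or suitable symmetric two-layer sigmoid networks. If the family contains a map with a hyperbolic attracting cycle, then almost every parameter without one satisfies (C3) and (C4) [21, Theorems A, B and Lemma 5.6]. Thus almost every such parameter which is non-renormalizable is chaotic in our sense.

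Densities of observations are always taken with respect to the law $\nu$ of pure noise. For a finite hidden sequence $x$ this density is
$$p(y|x)=\exp\Big\{\beta\sum_j(x_jy_j-x_j^2/2)\Big\}.$$
Let $q(y)$ be its average over the orbits of $f$ with initial point uniform in $K$. Define
$$\iota(x,y)=\ln\frac{p(y|x)}{q(y)},\qquad F(x,\theta)=\ln\int p(y|x)e^{\theta\iota(x,y)}d\nu(y),$$
$$\psi(\theta)=\lim_{N\to\infty}\frac1N\int F\big((x,fx,\dots,f^{N-1}x),\theta\big)\,d\mu(x).$$
Let $\chi=\int\ln|Df|\,d\mu$, which is also the entropy of $\mu$ [22]. Let $I(t)$ be the mutual information per step between a stationary orbit and its observations. Put
$$g=\min_{0\le\theta\le1}\Big[\psi(\theta)+(1-\theta)\frac\chi2\Big],\qquad \gamma=\frac{\chi}{\chi-g}. \tag{2.2}$$

The *itinerary* of an orbit is the sequence of intervals of monotonicity of $f$ which it visits. Let $\tau(w,w')$ be the first time $j\ge1$ at which the itineraries of some pair of corresponding critical orbits of $f_w$ and $f_{w'}$ differ.

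**Theorem 1** *Fix $t>0$. For Lebesgue almost every chaotic $w^0$,*
$$E\Big|\frac{\mathcal R_M}{\ln M}-\lambda\Big|\to0,\qquad \lambda=\frac{n-k}2+k\gamma . \tag{2.3}$$
*A student $w$ drawn from the Gibbs density $\rho(w)Z_M(w)/Z_M$ satisfies, in probability,*
$$|w-w^0|\le M^{-1/2+o(1)},\qquad \tau(w,w^0)=(\gamma/\chi+o(1))\ln M .$$
*Moreover $\gamma=2$, that is $\lambda=(n+3k)/2$, if and only if $I(t)\ge\chi/2$. This holds exactly on an interval $0<t\le t_c<\infty$. For $t>t_c$ we have $1<\gamma<2$, and $\gamma=1+O(t^{-2})$ as $t\to\infty$.*

Thus $E\{\mathcal G_M-\mathcal G^0_M\}$ equals $\lambda/M$ in logarithmic mean. We make no claim about its individual values.

The main step is to find the statistical distance between two maps. For two laws let $\mathcal D=1-\int\sqrt{pp'}$. Let $\mathcal D_T(w,w')$ be this quantity for $T$ observations of stationary orbits of $f_w$ and $f_{w'}$.

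**Theorem 2** *Up to a null set, the chaotic weights are a countable union of compact sets $\Lambda$ with the following property. Fix $C$. Uniformly in $w,w'\in\Lambda$ and $\ln^2(1/r)\le T\le\ln^C(1/r)$, as $r=|w-w'|\to0$,*
$$\mathcal D_T(w,w')=\big(r^2+e^{-(\chi-g)\tau(w,w')}\big)^{1+o(1)}. \tag{2.4}$$

## 3 Proof of Main Results

By the theorems of Lusin and Egorov we may work on a compact set $\Lambda$ of chaotic weights on which all constants and limits are uniform and $K,\mu,\chi,\psi,v^a$ are continuous. When a statement is proved for almost every $w\in\Lambda$, we remove a set of small measure to make it uniform as well.

Constants $C,c$ may depend on $\Lambda$ and $t$. A prime marks objects attached to $w'$, and a hat marks those attached to $\hat w$. The norm of a sequence is its $\ell^1$ norm unless indicated. The law of $N$ observations with teacher $w$ is $P_w^N$. Its density is $q^J$, defined as $q$ with $J$ in place of $K$. We constantly use
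$$|\ln p(y|x)-\ln p(y|\tilde x)|\le C\sum_j|x_j-\tilde x_j|(1+|y_j|). \tag{3.1}$$

We begin with the geometry of one map. Below $x_j=f^j(x)$.

**Proposition 1** *There is a constant $A$ such that the following hold for large $N$ and $s\le N$.*

*(a) $|f^{-s}E|\le N^C|E|^{1/2}$ for every set $E$. There is a partition of $J$ into intervals of length at most $Ce^{-cN}$, called $N$-cells, each inside or outside $K$. Two orbits from one cell differ at time $j$ by at most $\alpha_j\le2$, where $\sum_{j<N}\alpha_j\le C\ln N$. If $x$ is uniform in a cell, then $x_N$ has density at least $N^{-C}$ on $K$, and ${\rm Prob}\{x_N\in E\}\le N^C|E|^{1/4}$.*

*(b) If $u(z)\le N^{-A}$, then*
$$\sum_{x\in f^{-s}z}\frac1{|Df^s(x)|}\le N^C,\qquad \sum_{x\in f^{-s}z}\frac{p(y|x_0,\dots,x_{s-1})}{|Df^s(x)|}\le N^Ce^{C\|y\|_\infty}q^J(y).$$
*If only $x$ within distance $c$ of $K$ are counted, $q^J$ may be replaced by $q$. If only orbits with $\min_{j<s}u(x_j)\ge\delta$ are counted, where $\delta\le1/2$, these bounds hold for every $z$ with $\delta^{-C}$ in place of $N^C$.*

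*(c) $|Df^s(x)|\ge N^{-C}\min_{j<s}u(x_j)$.*

Summing over cells in (a), we get for $y$ of length $N$ and any continuation $\tilde y$
$$q(y,\tilde y)\ge cN^{-C}\exp\Big\{-C\sum_{j<N}\alpha_j(1+|y_j|)\Big\}\,q(y)\,q(\tilde y). \tag{3.2}$$
For bounded $N$ this follows from $f(K)=K$. The first two $q$'s may both be replaced by $q^J$.

Next we compare two maps at distance $r=|w-w'|$.

**Proposition 2** *(a) Let $w\in\Lambda$, $w'\in\Omega$, $s\le N$ and $u(x_j)\ge\delta$ for $j<s$. Let $z\in J$ and $h=r+|z-x_s|\le N^{-C}\delta^2$. Then $f_{w'}$ has an orbit $x'$, called the partner of $x$, with the same itinerary and with $x'_s=z$. It satisfies*
$$|x_j'-x_j|\le\frac{N^Cr}\delta+\frac{C|z-x_s|}{|Df^{s-j}(x_j)|},\qquad \frac{Df_{w'}^s(x')}{Df^s(x)}=1+O\Big(\frac{N^Ch}{\delta^2}\Big).$$
*Orbits of length $N$ of the two maps, with uniform initial points, can be coupled within distance $N^Cr^{1/8}$ outside an event of probability $N^Cr^{1/8}$. In particular*
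$$\|P_w^N-P_{w'}^N\|_{TV}\le N^Cr^{1/8}. \tag{3.3}$$

*(b) Let $w,w'\in\Lambda$ and $r\le N^{-C}$, and let $c_1,c_1'$ have the same itinerary for $N$ steps. Then $|c_j'-c_j|\le N^C(r+|D_j/D_N|)$ for $j\le N$. If also $|v\cdot(w'-w)|\ge cr$, then $r\le N^C/|D_N|$.*

Call the first $N$ symbols of all $k$ critical itineraries the *$N$-type* of $w$. The next proposition shows that critical orbits behave like independent random orbits. For $k=1$, part (a) is due to Avila and Moreira [23].

**Proposition 3** *(a) For almost every $w\in\Lambda$, each critical orbit is equidistributed for $\mu$, and $j^{-1}\ln|D_j|\to\chi$.*

*(b) Take a cube of side $h\le N^{-C}$. The points of $\Lambda$ in it with a given $N$-type have volume at most $h^{n-k}e^{-k\chi N+o(N)}$. If $h\ge e^{-\chi N}$, at most $h^ke^{k\chi N+o(N)}$ types occur among the points of $\Lambda$ in the cube.*

*(c) Let $\kappa=\min_\Lambda\chi$. For each $N$ and $\sqrt N\le N_1<N$, divide $\Omega$ into cubes of side $e^{-\kappa N_1}$. In each cube meeting $\Lambda$ choose $\hat w\in\Lambda$ and at most $e^{\sqrt N}$ functions $\Phi$, each $C$-Lipschitz, of $k$ sequences of length $N-N_1$. Then for almost every $w\in\Lambda$, uniformly over $N_1$ and the functions attached to its cube,*
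$$\Phi\big((c_j^a)_{a\le k,\ N_1<j\le N}\big)=\hat E\Phi+o(N).$$
*Here $\hat E$ averages over $k$ independent stationary orbits of $f_{\hat w}$.*

**Proposition 4** *Let $0\le\theta\le2$. For sequences of length $N$, $F$ is $C$-Lipschitz in $x$ and $0\le\partial_\theta^2F\le4\beta N$. The limit $\psi$ exists and is convex, with Lipschitz derivative $\dot\psi$ and $\dot\psi(0)=I(t)>0$. Also $\liminf_{t\to0}I(t)\ge\chi$, and the statements about $\gamma$ in Theorem 1 hold. For a piece $z$ of length $s$ of $(c_0,\dots,c_N)$,*
$$F(z,\theta)\le\psi(\theta)s+o(N). \tag{3.4}$$
*This remains true if $F$ is built from another map of $\Lambda$ at distance $o(1)$.*

Define the *depth* of $x$ as $d=\lfloor-\ln u(x)\rfloor$. By Proposition 3(a) we can choose $\ell(d)=(2/\chi+o(1))d$ so that $e^{-2d}|D_j|$ is smaller than any power of $1/d$ for $j\le\ell(d)$. If $x$ has depth $d$ and $c_0$ is the nearest critical point, then (C3) and induction on $j$ give
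$$|x_j-c_j|\asymp e^{-2d}|D_{j-1}|\quad(1\le j\le\ell(d)),\qquad |Df^{\ell(d)}(x)|=e^{d+o(d)}. \tag{3.5}$$
We call these $\ell(d)$ steps an *excursion*. During it the orbit is within $\ell^1$ distance 1 of the critical orbit, and $u(x_j)\ge d^{-C}$ for $j\ge1$. The map $f^{\ell(d)}$ is at most $2k$-to-one on the points of depth $d$.

**Proof of Theorem 2.** Put
$$L=\min\{\tau,\lceil2\gamma\chi^{-1}\ln(1/r)\rceil\},\qquad \Delta=e^{-\chi L},\qquad d_*=L^{3/4}.$$
Since $|c_j-c_j'|\le C^jr$, condition (C3) gives $L\asymp\ln(1/r)$. Also $r^2\le Ce^{-(\chi-g)L}$. We must prove that $\mathcal D_T=e^{-(\chi-g)L+o(L)}$.

A passage of depth at least $d_*$ is called *deep*. Observations are *moderate* if $\|y\|_\infty\le L^{2/3}$; on windows of polynomial length this fails with probability at most $e^{-cL^{4/3}}$. By Proposition 1(b), a passage of depth $d$ in such a window has probability at most $L^Ce^{-d}$. We may therefore ignore depths above $C_1L$, with $C_1$ large.

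Proposition 2 loses a factor $\delta^{-2}$ at a close passage. For maps of the same type the large part of this loss multiplies $\Delta$ rather than $r$. To state this, let $L^2\le T_1\le L^C$. Let $\bar E$ be the expectation for a uniform initial point, conditioned on $x_{T_1}\in I_*$. Here $I_*$ is the interval of length $T_1^{-A}$ centred at $c_0^1(w)$, used for both maps. By (C2), $\bar E\le L^CE$, and the conditioning changes the law of the first $cT_1$ observations by at most $e^{-cL^2}$.

**Proposition 5** *There are*
$$W(x)=\min\Big\{1,\frac{e^{o(L)}\Delta}{\min_{j<T_1}u(x_j)^2}\Big\},\qquad \zeta=e^{3d_*}r+e^{o(L)}\sqrt\Delta,$$
*with $\bar EW\le\zeta$ and the following property. Every orbit ending in $I_*$ with $W<1$ has a partner $x'$ with $\|x-x'\|\le\zeta$, and for all $\Phi\ge0$*
$$\bar E\{(1-W-\zeta)_+\Phi(x')\}\le\bar E'\{\Phi;\ \min_{j<T_1}u'(x_j)\ge\sqrt\Delta\}. \tag{3.6}$$
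*The same holds with the two maps exchanged.*

*The upper bound.* Let $p,p'$ be the densities of the first $T+L^2$ observations with uniform initial points. By (C2) it suffices to bound their distance. Let $p_{s,d}$ be the part of $p$ coming from orbits with depth $d$ at time $s$ near a given critical point. Take $T_1=C(T+L^2)$. By (3.6) and (3.1), up to an error of integral at most $\Delta$,
$$p-p'\le e^{o(L)}\Big(\zeta p+\sum\min\{1,\Delta e^{2d}\}\,p_{s,d}\Big). \tag{3.7}$$
The sum has polynomially many terms, all with $d_*\le d\le C_1L$.

Revealing more observations increases $\int p_{s,d}^2/p$, so we may assume that they cover the excursion. Split them into $y^-,y^0,y^+$, before, during and after it. For moderate $y$, Proposition 1(b), (3.5) and (3.2) give
$$p_{s,d}\le e^{-d+o(L)}q^J(y^-)\,p(y^0|c)\,q(y^+),\qquad p\ge e^{-o(L)}q^J(y^-)\,q(y^0)\,q(y^+).$$
Since also $p_{s,d}\le p$, we have $p_{s,d}/p\le e^{\theta(\iota(c,y^0)-d)+o(L)}$ for $0\le\theta\le1$. With the minimizing $\theta$ in (2.2), (3.4) yields
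$$\int\frac{p_{s,d}^2}{p}\le e^{-(1+\theta)d+\psi(\theta)\ell(d)+o(L)}=e^{-2d/\gamma+o(L)}.$$
Now $\min\{1,\Delta e^{2d}\}^2\le(\Delta e^{2d})^{1/\gamma}$ and $\zeta^2\le\Delta^{1/\gamma}e^{o(L)}$. So (3.7) gives $\int(p-p')_+^2/p\le\Delta^{1/\gamma}e^{o(L)}$. Adding the symmetric estimate proves the upper bound, because $\Delta^{1/\gamma}=e^{-(\chi-g)L}$.

For the lower bounds we use that any function $G$ of $T$ observations satisfies
$$(EG-E'G)^2\le4\mathcal D_T\,(EG^2+E'G^2). \tag{3.8}$$

*The lower bound when $L<\tau$.* Here $\sqrt\Delta\le r^\gamma$ with $\gamma>1$, so $\zeta\le2e^{3d_*}r$. Consider
$$\Phi(x_0,x_1)=r^{-1}(x_1-f_w(x_0))(f_{w'}(x_0)-f_w(x_0)).$$
Its stationary mean is $0$ for $w$. For $w'$ it is at least $cr$, by injectivity and analyticity.

The function $\Phi$ is bounded in a fixed complex neighbourhood of $J^2$. So a polynomial of degree $Cd_*$ approximates it within $e^{-4d_*}$ in $C^1$. By Proposition 5 the two means of the remainder differ by at most $C\zeta e^{-4d_*}=o(r)$. Replacing monomials by Hermite polynomials gives an unbiased estimator $G(y_0,y_1)$ of the polynomial, with second moment at most $e^{Cd_*\ln d_*}=e^{o(L)}$. Now (3.8) gives $\mathcal D_T\ge r^2e^{-o(L)}$, as required.

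*The lower bound when $L=\tau$.* Let $c,c'$ be corresponding critical orbits which separate at time $L$. By (C3), $|c_L-c_L'|\ge L^{-C}$. We construct a test for an excursion which follows $c$ beyond time $L$. From now on orbits start at time $-L^2$, and $T_1=CL^2$.

Fix a small $\varepsilon>0$, put $m=\lfloor\varepsilon L\rfloor$, and define the sets of times
$$V_0=[L/2,L/2+m),\qquad V=[m,L-25m)\setminus V_0,\qquad V_1=[L+m,L+20m).$$
Let $\theta$ minimize (2.2), and put $R=\dot\psi(\theta)$ and $R_*=\min\{R,\chi/2\}>0$. Checking the cases $\theta=0$, $0<\theta<1$ and $\theta=1$ gives
$$g=\psi(\theta)-\theta R+R_*\le R_* . \tag{3.9}$$

**Proposition 6** *There is a set $\mathcal A$ of moderate observations on $V$ such that*
$$\pi:={\rm Prob}\{c_V+t\eta_V\in\mathcal A\}\ge e^{(g-R_*)|V|-o(L)}.$$
*For each of the two maps, ignoring depths above $C_1L$,*
$${\rm Prob}\{\mathcal A\}\le\pi e^{-R_*|V|+o(L)}, \tag{3.10}$$
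*and for $|s|\le CL^2$ and $d\ge d_*$,*
$${\rm Prob}\{\mathcal A,\ x_s\text{ has depth }d\}\le\pi\exp\{-d-R_*|V\setminus[s,s+\ell(d))|+o(L)\}. \tag{3.11}$$

We need two consequences of Proposition 3(c), with $N=2L$. First, there is $\sigma>0$ such that
$$\sum_{j\in V_0}(c^a_{j}-c^b_{j-s})^2\ge\sigma m\qquad\text{for }|s|\le L/4,\ (b,s)\ne(a,0), \tag{3.12}$$
and likewise for $w'$. Indeed, the mean of one term is $2{\rm Var}_{\hat\mu}(x)$ or $\int(\hat f^{|s|}x-x)^2d\hat\mu$. Both are bounded below, the second by mixing.

Second, for a large constant $Q$ and small $\varepsilon$, a stationary orbit of $f_{w'}$ satisfies
$$E'\exp\Big\{-\frac Q4\sum_{j\in V_1}(x_j-c_j)^2\Big\}\le e^{-13\chi m}. \tag{3.13}$$
To see this, take $N_1=L$ and $\Phi(z)=\ln\hat E\exp\{-\frac Q4\sum_{V_1}(x_j-z_j)^2\}$. Put $t_1^2=2/Q$. At noise level $t_1$, the mutual information on $V_1$ is the mean over $z$ and $\eta$ of
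$$-\ln\hat E\exp\{-\|x-z\|_2^2/(2t_1^2)+\eta\cdot(x-z)/t_1\}.$$
By stationarity it is at least $|V_1|\hat I(t_1)$. Jensen's inequality in $\eta$ and Proposition 4 therefore give $\hat E\Phi\le-0.7\chi|V_1|=-13.3\chi m$ for large $Q$. Proposition 3(c) transfers this bound to $\Phi(c)$. Finally, replacing $\hat w$ by $w'$ changes the expectation in (3.13) by at most $e^{-cL}$, by Proposition 2(a) and (C2).

Every trigonometric polynomial of $x$ has a bounded unbiased estimator from $x+t\eta$. So, for integer $Q$, there is $G$ with $|G|\le e^{Cm}1_{\mathcal A}$ whose mean given the hidden orbit is
$$\Gamma(x)={\rm Prob}\{\mathcal A\,|\,x\}\ \sin^{2Q}\frac{x_L-c_L'}2\prod_{j\in V_0\cup V_1}\cos^{2Q}\frac{x_j-c_j}2\ \ge0 .$$
Each factor of the product is at most $e^{-Q(x_j-c_j)^2/4}$. The constants $Q$ and $C$ do not depend on $\varepsilon$.

Consider the orbits of $f_w$ which pass near $c_0$ at time $0$ with depth $\lceil\chi(L+21m)/2\rceil$. By (3.5) and (3.1) they have $\Gamma\ge\pi e^{-o(L)}$. By (C2) they contribute to $\bar E\Gamma$ at least
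$$\pi\sqrt\Delta\,e^{-10.5\chi m-o(L)}. \tag{3.14}$$
They come closer than $\sqrt\Delta$ to $c_0$. Hence (3.6), with the maps exchanged, shows that $\bar E\Gamma-\bar E'\Gamma$ is at least (3.14) minus
$$L^CE'\{W\Gamma\}+e^{o(L)}\zeta\,({\rm Prob}\{\mathcal A\}+{\rm Prob}'\{\mathcal A\}).$$
The second term is negligible by (3.9) and (3.10), since $\zeta\le\sqrt\Delta\,e^{gL/2+o(L)}$. So is the part of the first term coming from depths below $d_*$.

The rest is, up to $e^{o(L)}$, a sum over times $s$, depths $d$ and critical points of
$$\min\{1,\Delta e^{2d}\}\,E'\{\Gamma;\ x_s\text{ has depth }d\text{ near this critical point}\}.$$
We claim that each term is at most $\pi\sqrt\Delta\,e^{-11\chi m+o(L)}$. By (3.11), even without the trigonometric factors it is at most
$$\pi\sqrt\Delta\exp\{-|d-\chi L/2|-R_*|V\setminus[s,s+\ell(d))|+o(L)\}.$$
So we may assume that $|d-\chi L/2|\le11\chi m$ and that the excursion misses only $Cm$ points of $V$. Then $|s|\le Cm$, and for small $\varepsilon$ the excursion covers $V_0$. Note that $c$ and $c'$ are exponentially close on $V\cup V_0$, by Proposition 2(b). Three cases remain.

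1. The critical point is not $c_0'$, or $s\ne0$. By (3.12) the product over $V_0$ is at most $e^{-Q\sigma m/8}$, which suffices for large $Q$.

2. The critical point is $c'_0$, $s=0$, and $d\ge\chi L/2+\chi m/4$. Then (3.5) gives $|x_L-c_L'|\le e^{-\chi m/3}$, and the sine factor suffices.

3. The critical point is $c'_0$, $s=0$, and $d<\chi L/2+\chi m/4$. Then the excursion ends after $V$ and before $V_1$. By (3.1), ${\rm Prob}\{\mathcal A|x\}\le\pi e^{o(L)}$. At the end of the excursion these orbits have a distribution bounded by $e^{-d+o(L)}\mu'$. So (3.13) suffices.

This proves the claim, and $EG-E'G$ is at least of the size (3.14). Now (3.8) and Proposition 6 give
$$\mathcal D_T\ge\Delta\,\pi\,e^{R_*|V|-Cm-o(L)}\ge e^{-(\chi-g)L-C\varepsilon L-o(L)}.$$
Since $\varepsilon$ is arbitrary, Theorem 2 follows.

**Proof of Theorem 1.** We pass from short windows to the whole record by the following estimates.

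**Proposition 7** *Let $w,w'\in\Lambda$. For some $T\le\ln^CM$,*
$$\mathcal D(P_w^M,P_{w'}^M)\le M\mathcal D_T+T^Cr^{1/8}+o(1). \tag{3.15}$$
*For every $T$ with $\ln^2M\le T\le\ln^CM$,*
$$1-\mathcal D(P_w^M,P_{w'}^M)\le e^{-cM\mathcal D_T/T}+e^{-c\ln^2M}. \tag{3.16}$$

We first bound $Z_M$ from below. Divide $\Omega$ into cubes of side $h=M^{-1/2-\varepsilon}$. In each cube put $N=\lceil(1+\varepsilon)\ln M/(\chi-g)\rceil$, evaluated at one of its points in $\Lambda$. Divide $\Lambda$ into classes by cube and $N$-type.

By Proposition 3(b), the classes of volume less than $h^{n-k}e^{-k\chi N}M^{-\varepsilon}$ have total volume at most $M^{-\varepsilon/2}$. Apply the Borel–Cantelli lemma along powers of 2, and for other $M$ use the class of the next power of 2. For almost every $w^0\in\Lambda$, its class then eventually has volume at least $M^{-\lambda-C\varepsilon}$.

By Theorem 2 and (3.15), $P_w^M$ is within $o(1)$ of $P^M_{w^0}$ in total variation, uniformly in this class. The same is true of the $\rho$-mixture over the class. Hence, with probability tending to one,
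$$Z_M/Z_M(w^0)\ge M^{-\lambda-C\varepsilon}. \tag{3.17}$$

For the opposite bound let $\Lambda_0$ be the intersection of $\Lambda$ with a small closed rational box around $w^0$. We split the integral defining $Z_M$ into three parts.

The first part is the set $U$ of $w\in\Lambda_0$ with $|w-w^0|\le M^{-1/2+\varepsilon}$ and $(\chi-g)\tau\ge(1-\varepsilon)\ln M$. By Proposition 3(b), $|U|\le M^{-\lambda+C\varepsilon}$. The ratio $Z_M(w)/Z_M(w^0)$ has mean one. By Markov's inequality, $U$ contributes at most $M^{-\lambda+C\varepsilon}$ to $Z_M/Z_M(w^0)$, with probability tending to one.

The second part is $\Lambda_0\setminus U$. There $|w-w^0|\ge M^{-C}$, and if the box is small, Theorem 2 gives $\mathcal D_T\ge M^{-1+\varepsilon/2}$ for $T=C\ln^2M$. By (3.16), a test separates $w^0$ from $w$ with errors smaller than any power of $1/M$. Combine these tests over a fine net of polynomial size and use (3.3). We obtain an event whose $P^M_{w^0}$-probability tends to one and whose $P_w^M$-probability is at most $M^{-\lambda-2}$ for all these $w$. So this part contributes at most $M^{-\lambda-1}$, with probability tending to one.

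The third part is $\Omega\setminus\Lambda_0$. Consider the event that the empirical law of $(y_j,y_{j+1})$ converges to the stationary law of some member of $\Lambda_0$. By the ergodic theorem it has probability one for a teacher in $\Lambda_0$. For any other teacher it has probability zero. Indeed, Gaussian convolution is injective, so on this event the teacher's graph would agree on an interval with that of a member of $\Lambda_0$. By martingale convergence, as in Doob's consistency theorem, the Gibbs mass of $\Lambda_0$ tends to one almost surely for almost every $w^0\in\Lambda_0$.

Together with (3.17) this shows that $\mathcal R_M/\ln M\to\lambda$ in probability and that the Gibbs mass of $U$ tends to one. The subset of $U$ where $(\chi-g)\tau\ge(1+\sqrt\varepsilon)\ln M$ has volume at most $M^{-\lambda-\sqrt\varepsilon+C\varepsilon}$, so its Gibbs mass tends to zero. This proves the statement about the student.

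It remains to check uniform integrability. Markov's inequality gives ${\rm Prob}\{\mathcal R_M<-s\}\le e^{-s}$. Applying (3.3) to the mixture over a ball of radius $h$ around $w^0$ gives ${\rm Prob}\{\mathcal R_M>\ln(Ch^{-n})\}\le M^Ch^{1/8}$. Thus $\mathcal R_M/\ln M$ is uniformly integrable, and Theorem 1 follows.

## 4 Auxiliary results

**Proof of Proposition 1**

By (C1) and the Lipschitz property of $f$,
$$|I|\le Ce^{-cj}|f^jI|^c\qquad\text{whenever }|f^jI|<|K|. \tag{4.1}$$
Also, an interval on which $f^j$ is monotone has length at most $Ce^{-cj}$.

Suppose $|f^sI|\le4N^{-A}$. Then all $I_j=f^jI$, $j\le s$, have length at most $CN^{-cA}$, and $\sum|I_j|\le C$. Call $j<s$ a *fold* if $I_j$ is within $N|I_j|$ of a critical point $c_0$. The convex hull of $c_1$ and $I_{j+1}$ is then at most $CN^2$ times longer than $I_{j+1}$.

For large $A$ this persists, by induction, for the hull of $c_{i-j}$ and $I_i$ up to $i=s$. Indeed, by (C3) such a short hull stays at distance $N^{-C}$ from the critical set, with $C$ independent of $A$. So $Df$ varies on it by a factor at most $1+1/N$.

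Hence there is at most one fold, and there is none if $I_s$ comes within $N^{-A}$ of a critical point. At all other times $Df$ varies on $I_j$ by a factor $1+O(1/N)$. Since a fold is quadratic, the image of the uniform law on $I$ has density at least $c$ on $I_s$. It gives mass at most $C(|E|/|I_s|)^{1/2}$ to any set $E$.

(a) Choose a grid in $J$ with spacing between $N^{-A}$ and $3N^{-A}$. Keep it at distance at least $N^{-A-2}$ from $\partial J$, from $f^s(\partial K)$ and from the critical values of $f^s$. Cut $J$ at $\partial K$ and at the $f^s$-preimages of the grid. Each piece has an image of length between $N^{-A-2}$ and $4N^{-A}$. Summing over the pieces bounds $|f^{-s}E|$.

The $N$-cells are the pieces for $s=N-\lceil C\ln N\rceil$. In the remaining steps their images cover $K$ by (C1), and the density decreases at most by a power of $N$. Applying the bound on preimages to these steps gives the exponent $1/4$. The bounds on the lengths and on $\alpha_j$ follow from (4.1).

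(b) Pull back the interval of radius $N^{-A}$ about $z$. There are no folds. So each preimage $x$ lies in its own interval, of length comparable to $N^{-A}/|Df^s(x)|$, whose orbits are within distance $C$ of that of $x$. Integrating over these intervals and using (3.1) gives both bounds. For orbits with $u\ge\delta$, pull back an interval of length $\delta^C$ instead; (4.1) then gives bounded distortion.

To pass from $q^J$ to $q$, note that by (C1) the endpoints of $K$ lie on critical orbits. So $f^2$ maps small neighbourhoods of them diffeomorphically into $K$. On the other hand, the $f^2$-image of the uniform law on $K$ has density at least $c$ there. Hence the integral of $p(y|x)$ over a small neighbourhood of $K$ is at most $Ce^{C\|y\|_\infty}q(y)$.

(c) Split the orbit at the last time $j<s$ with $u(x_j)\le N^{-A}$, if there is one. By (b), the derivatives before and after this step are at least $N^{-C}$. ∎

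**Proof of Proposition 2**

(a) Construct $x'$ backwards, and put $e_j=|x_j'-x_j|$. The preimage in the required interval of monotonicity exists and satisfies
$$e_j\le(1+C/N)(e_{j+1}+Cr)/|Df(x_j)|,$$
provided the right side is at most $u(x_j)/N$. Iterating and using Proposition 1(c) gives the stated bound. It is at most $N^Ch/\delta$, which justifies the proviso. The derivatives at step $j$ have ratio $1+O((e_j+r)/\delta)$.

For the coupling take $z=x_N$ and $\delta=r^{1/4}$. The map $x\mapsto x'$ is injective, with Jacobian $1+O(N^Cr^{1/2})$. The excluded orbits have measure at most $N^C\delta^{1/2}$.

(b) By (a) and (C3), the orbit $c'$ has an $f_w$-partner $\tilde c$ within $N^Cr$. The interval between $\tilde c_j$ and $c_j$ has length at most $Ce^{-c(N-j)}$ and stays at distance $N^{-C}$ from the critical set. So the distortion on it is bounded up to time $N'=N-\lceil C\ln N\rceil$. This gives the first bound for $j\le N'$, and for $j>N'$ the bound is trivial.

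For $j\le N'$ the difference $\xi_j=c_j'-c_j$ is smaller than any prescribed power of $1/N$, if the constants $C$ are large. Hence
$$\xi_{j+1}=Df(c_j)(1+O(N^{-2}))\xi_j+\partial_wf(c_j)\cdot(w'-w)+O(r^2).$$
Since $\sum|D_j|^{-1}$ converges, $\xi_{N'}/D_{N'-1}=v\cdot(w'-w)+o(r)$. This gives the second bound. ∎

**Proof of Proposition 3**

Let $w,\hat w\in\Lambda$ lie in a cube of side $h\le N^{-C}$. Apply Proposition 2(a), with a varying endpoint, to a piece $c_{i+1},\dots,c_N$ of a critical orbit of $w$. We obtain an interval of length at least $N^{-C}|D_i/D_N|$ whose $\hat w$-orbits have the itinerary of the piece and stay within distance 1 of it. We call this interval a *shadow*.

Different itineraries have disjoint shadows. Shadows lie close to $\hat K$. So, as in the proof of Proposition 1(b), Lebesgue measure on them is bounded by $C\hat\mu$, after at most two steps of the map.

(a) Take $h=e^{-\sqrt N}$, a Lipschitz function $\varphi$ and one critical point. Call $w$ bad if $|\sum_{j\le N}\varphi(c_j)-N\int\varphi\,d\hat\mu|>\varepsilon N$. By (C2), the shadows of bad $w$ cover a set of measure at most $Ce^{-c\varepsilon^2N}$.

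Consider a line parallel to $v(\hat w)$. By Proposition 2(b), the points of $\Lambda$ on it which lie in the cube and have a given itinerary occupy at most $N^C$ times the length of their shadow. So the bad points form a fraction at most $N^Ce^{\sqrt N-c\varepsilon^2N}$ of the cube. The Borel–Cantelli lemma gives equidistribution. The last condition in (C3) extends it to the function $\ln|Df|$.

(b) Slice the cube by planes parallel to the span of the $v^a(\hat w)$. For two points of a slice, (C4) gives $|v^a\cdot(w'-w)|\ge cr$ for some $a$. By Proposition 2(b), one type has diameter at most $e^{-\chi N+o(N)}$ in the slice. Fubini's theorem gives the volume bound.

For the count, shorten the shadows with $i=0$ to a common length $e^{-\chi N-o(N)}$. They lie within $N^Ch$ of $\hat c_1$. So each critical point has at most $he^{\chi N+o(N)}$ itineraries.

(c) Call $w$ bad if some $\Phi$ deviates by more than $\varepsilon N$. The concentration inequality in (C2) extends to $k$ independent orbits. Hence the products of the shadows of bad $w$, with $i=N_1$, cover a set of measure at most $Ce^{\sqrt N-c\varepsilon^2N}$. So bad $w$ have at most $e^{k\chi(N-N_1)-c\varepsilon^2N+o(N)}$ different $k$-tuples of itineraries after time $N_1$.

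By (b), the cube contains at most $h^ke^{k\chi N_1+o(N)}$ different $N_1$-types. Multiplying by the volume bound for one $N$-type, the bad volume is at most $h^ne^{-c\varepsilon^2N+o(N)}$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Proposition 4**

Consider the tilted law
$$d\Pi=p(y|x)\,e^{\theta\iota(x,y)-F(x,\theta)}\,d\nu . \tag{4.2}$$
Here $\ln p(y|x)$ is affine in $y$ and $\ln q$ is convex. So $\Pi$ has a log-concave density with respect to $\nu$. It therefore satisfies the Poincaré inequality with constant $t^2$ [24], and Gaussian concentration for Lipschitz functions.

Put $\bar x=t^2\nabla\ln q$, whose coordinates lie in $J$. Then $\nabla_y\iota=\beta(x-\bar x)$, and so
$$\partial_\theta^2F={\rm Var}_\Pi\,\iota\le4\beta N.$$
Integration by parts gives $E_\Pi(y_j-x_j)=\theta E_\Pi(x_j-\bar x_j)$. Hence the means $E_\Pi y_j$ are bounded, and so is $\partial F/\partial x_j=(1+\theta)\beta E_\Pi(y_j-x_j)$.

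By concentration, $E_\Pi\exp\{C\sum\alpha_j(1+|y_j|)\}\le N^C$. Thus (3.2) gives, for $x$ of length $b\ge2$,
$$F((x,\tilde x),\theta)\le F(x,\theta)+F(\tilde x,\theta)+C\ln b. \tag{4.3}$$
Cutting a long orbit into blocks of length $b$ shows that $\psi$ exists. To prove (3.4), cut $z$ in the same way and average over the $b$ positions of the cuts. Then use equidistribution and the continuity of $F$ in the map for fixed $b$, and let $b\to\infty$.

The bound on $\partial^2_\theta F$ shows that $\dot\psi$ is Lipschitz and that the derivatives in $\theta$ converge. The stationary mean of $\partial_\theta F(x,0)$ is the mutual information plus a relative entropy. The latter is at most that of $\mu$ with respect to the uniform law on $K$. This is finite, since (C2) and Proposition 1(a) give $\mu(E)\le C|E|^{1/3}$. Hence $\dot\psi(0)=I(t)$.

As a function of $\beta$, the rate $I$ is nondecreasing and concave [25], and $I\le\beta/2$. As $t\to0$, each symbol of the itinerary can be read from $y_j$ with vanishing probability of error. The itinerary has entropy rate $\chi$, so Fano's inequality gives $\liminf_{t\to0} I\ge\chi$. Therefore $I$ is positive and continuous, and $\{t:I(t)\ge\chi/2\}=(0,t_c]$.

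The function minimized in (2.2) is convex, with value $\chi/2$ and slope $I-\chi/2$ at $\theta=0$. So $g=\chi/2$ exactly when $I\ge\chi/2$. Finally,
$$0<\min\{I,\chi/2\}\le g\le\psi(1)\le I+2\beta .$$
This gives the statements about $\gamma$. ∎

**Proof of Proposition 5**

Put $\zeta_0=e^{d_*}r+\sqrt\Delta$. We construct the partner backwards from $x'_{T_1}=x_{T_1}$. We show by induction that $|x_s'-x_s|\le\zeta_0$ at each deep passage $s$.

Suppose this holds at $s$, where $s$ is deep or equals $T_1$. Let $i$ be the preceding deep passage, of depth $d$ near $c_0$. By Proposition 1(b), $|Df^{s-j}(x_j)|\ge L^{-C}$. So Proposition 2(a), with $\delta=e^{-d_*-1}$, constructs the partner for $i<j\le s$, with $|x_j'-x_j|\le L^C\zeta_0$. If there is no preceding deep passage, it constructs the partner back to time $0$.

To cross time $i$ we need the relative position of $x'_{i+1}$ and $c_1'$. Let $l$ be the first time with $|x_{i+l}-c_l|\ge L^{-C}$, for a large $C$. Up to this time $|x_{i+j}-c_j|\asymp e^{-2d}|D_{j-1}|$. Hence $i+l<s$, and $|D_j|\le Ce^{2d}$ for $j\le l$. If the factor $e^{o(L)}$ in $W$ is large enough, then $W<1$ implies $l<L$. Proposition 2(b) now gives
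$$|c_j'-c_j|\le L^Cr+\Delta e^{2d+o(L)},\qquad j\le l .$$

For each map,
$$x_{i+l}-c_l=(x_{i+1}-c_1)\prod_{j=1}^{l-1}\frac{f(x_{i+j})-f(c_j)}{x_{i+j}-c_j}.$$
The left side and each quotient are at least $L^{-C}$ in absolute value. Comparing them for the two maps, we obtain
$$\frac{x'_{i+1}-c_1'}{x_{i+1}-c_1}=1+O(\epsilon_i),\qquad \epsilon_i=L^C\zeta_0+\Delta e^{2d+o(L)} .$$
So $x_i'$ exists on the required side of $c_0'$, and $(x_i'-c_0')/(x_i-c_0)=1+O(\epsilon_i)$. Hence $|x_i'-x_i|\le Cr+Ce^{-d}\epsilon_i\le\zeta_0$, because $d\ge d_*$ and $W<1$. This completes the induction.

The ratio of derivatives is $1+O(\epsilon_i)$ at a deep passage and $1+O(L^Ce^{d_*}\zeta_0)$ at other times. So the injective map $x\mapsto x'$ has Jacobian within $W+\zeta/10$ of 1, and the partners stay $\sqrt\Delta$ away from the critical set.

By Proposition 1(b), $\bar EW\le e^{o(L)}\sqrt\Delta$, which we may take to be at most $\zeta/10$. Using the partner map in both directions, we see that the two probabilities of $\{x_{T_1}\in I_*\}$ have ratio within $\zeta/2$ of 1. A change of variables now gives (3.6). ∎

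**Proof of Proposition 6**

Let $\hat w$ be the representative of $w$ in Proposition 3(c), with $N=2L$ and $N_1=\lfloor L^{4/5}\rfloor$. In this proof $q,\iota,F$ are built from $\hat w$. On $V$ we take for $q$ the product over its two intervals.

Apply Proposition 3(c) to sums of the functions $F$, with $\vartheta$ on a grid of mesh $1/L$. For any $CL^{1/4}$ disjoint intervals $U\subset V$ and any $\vartheta\in[0,2]$ we get
$$\sum_UF(c_U,\vartheta)=\psi(\vartheta)\sum_U|U|+o(L). \tag{4.4}$$

The *pattern* of an orbit of $f_w$ or $f_{w'}$ records the time, depth and critical point of the following passages:

- the last deep passage before time $m$;
- all deep passages in $[m,L]$;
- in the case of (3.11), the passage at time $s$.

There are at most $CL^{1/4}$ of them, of total depth $O(L)$. So there are $e^{o(L)}$ patterns. A pattern divides $V$ into *free* and *bound* intervals. On a bound interval $U$ the orbit follows a piece $z_U$ of a critical orbit. Let $B$ be the total bound length and $S(y)=\sum_{\rm bound}\iota(z_U,y_U)$.

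We claim that, for moderate $y$, the orbits with a given pattern contribute to the density of $y_V$ at most
$$e^{-\sum d+o(L)}\prod_{\rm free}q(y_U)\prod_{\rm bound}p(y_U|z_U)\ \le\ p(y|c_V)\,e^{-\sum d+S(y)-\iota(c_V,y)+o(L)} . \tag{4.5}$$
Here we discard the orbits outside $K$ at time $m$, which have probability at most $Ce^{-cL^2}$.

To prove the claim, follow forward in time the supremum of the density of $x_j$, weighted by the likelihood of the observations met so far.

- By (3.5), an excursion multiplies it by at most $e^{-d+o(d)+CL^{2/3}}$ times the likelihood of its bound intervals.
- Stretches outside $V$ are covered by the first bound of Proposition 1(b).
- On a free interval, replace each orbit by its $\hat w$-partner with the same endpoint. This is possible because $w$ and $w'$ are within $Ce^{-\kappa L^{4/5}}$ of $\hat w$. Then apply the second bound of Proposition 1(b) for $\hat w$.

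A stretch ending in a deep passage costs an extra factor $e^{CL^{2/3}}$. A stretch ending at one of the four endpoints of $V$ costs $e^{Cd_*}$. The product of these costs is $e^{o(L)}$, which gives the left side of (4.5). The inequality in (4.5) follows from (3.2).

Now let $\Pi$ be the law (4.2) for $x=c_V$. Its coordinates are sub-Gaussian with bounded means, so $y$ is moderate with $\Pi$-probability tending to one. By (4.4) and the bound on $\partial^2_\theta F$, we have $\iota(c_V,y)=R|V|+o(L)$ in $\Pi$-probability.

It remains to control $S$. Let $0<a\le1$. By (3.2), the integral $E_\Pi\{e^{aS};\ y\text{ moderate}\}$ is at most $e^{-F(c_V,\theta)+o(L)}$ times a product over the intervals. A free interval gives $e^{F(c_U,\theta)}$. By Hölder's inequality, a bound interval gives
$$\int q\,e^{(1+\theta)\iota(c_U,y)+a\iota(z_U,y)}d\nu\le\exp\frac{(1+\theta)F(c_U,\theta+a)+aF(z_U,\theta+a)}{1+\theta+a}.$$
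Using (4.4) and (3.4), we obtain
$$E_\Pi\{e^{aS};\ y\text{ moderate}\}\le e^{B(\psi(\theta+a)-\psi(\theta))+o(L)}\le e^{aRB+Ca^2L+o(L)}.$$
Let $a\to0$ slowly and apply Chebyshev's inequality. With $\Pi$-probability tending to one, $S\le RB+o(L)$ holds for all patterns of both maps.

Let $\mathcal A$ be the set of moderate $y$ satisfying these estimates for $\iota$ and $S$. Then
$$\pi=E_\Pi\{e^{F-\theta\iota};\mathcal A\}\ge e^{(\psi(\theta)-\theta R)|V|-o(L)},$$
which is the required bound by (3.9). On $\mathcal A$ the right side of (4.5) is at most
$$p(y|c_V)\exp\Big\{-\sum d-R(|V|-B)+o(L)\Big\}.$$
For each passage other than the prescribed one, use $d\ge R_*\ell(d)-o(d)$. Integrating over $\mathcal A$ and summing over the patterns gives (3.10) and (3.11). ∎

**Proof of Proposition 7**

The law of $T$ observations depends on the initial point with Lipschitz constant $C^T$. By (C2), windows of length $T$ separated by gaps $CT$ are therefore within $Me^{-T}$ of being independent and stationary. This gives (3.16).

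For (3.15) we show that the observations are nearly Markov. Cut time into blocks of length $b=\lceil\ln^2M\rceil$. At the start of block $i$, replace the current point by a uniform point of its $b$-cell $\omega_i$.

This changes the law of the observations by at most $M^Ce^{-cb}$. To see this, introduce the replacements one at a time, starting from the last. When the one at time $s$ is introduced, the joint density of the earlier observations and of $x_s=z$ is
$$\frac12\sum_{x\in f^{-s}z}\frac{p(y|x)}{|Df^s(x)|}.$$
Discard the orbits with $\min u<e^{-c'b}$, for small $c'$, using Proposition 1(a). Proposition 2(a) with $w'=w$ then shows that each remaining term changes by a relative amount $M^Ce^{-cb}$ in $L^1(\nu)$ when $z$ moves within its cell.

In the modified process $(\omega_i)$ is a Markov chain. Its kernel satisfies $P(\omega,\tilde\omega)\ge b^{-C}|\tilde\omega|$ for $\tilde\omega\subset K$. Outside an event of probability $Ce^{-cb}$, the chain stays in $K$ after the first block. Call step $i$ *good* if $\omega_{i+1}\subset K$,
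$$P(\omega_i,\omega_{i+1})\le b^{C'}|\omega_{i+1}|,\qquad\text{and}\qquad \sum_j\alpha_j(1+|y_j|)\le C'\ln b\ \text{ on block }i .$$
For large $C'$, Proposition 1(a) and Markov's inequality show that a step from $K$ is good with conditional probability at least $0.9$.

Condition on the observations $Y$ in $N$ consecutive blocks. The chain remains Markov, with kernels
$$P_i^Y(\omega,\tilde\omega)\propto P(\omega,\tilde\omega)\,e_i(\omega,\tilde\omega)\,h_i(\tilde\omega).$$
Here $e_i$ is the likelihood of block $i$, and $h_i$ is that of the later blocks of $Y$. Let $\pi_i(\omega)$ be the probability that step $i$ is good, given $Y$ and $\omega_i=\omega$.

If $\pi_i(\omega)>0$, then by (3.1) $e_i(\omega,\tilde\omega)$ is within a factor $b^{C}$ of a function $e_i(\omega)$ of $\omega$ alone. Summing over good transitions shows that the normalizing constant is at most
$$b^Ce_i(\omega)\,\pi_i(\omega)^{-1}\sum_{\tilde\omega\subset K}|\tilde\omega|h_i(\tilde\omega).$$
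Consequently
$$P_i^Y(\omega,\cdot)\ge b^{-C}\pi_i(\omega)\,\nu_i, \tag{4.6}$$
where the probability $\nu_i(\tilde\omega)\propto|\tilde\omega|h_i(\tilde\omega)1_{\tilde\omega\subset K}$ does not depend on $\omega$.

Apply Azuma's inequality before and after the conditioning. It gives $\sum_i\pi_i(\omega_i)\ge0.7N$ outside an event of probability $Ce^{-cN}+Ce^{-cb}$. Now run two copies of the conditioned chain from conditionally independent initial states, and couple them using (4.6). Each copy, together with $Y$, has the original law. So with high probability the smaller of their two values of $\pi_i$ sums to at least $0.4N$. On this event they fail to meet with probability at most $\exp\{-0.4Nb^{-C}\}$.

Take $N=b^{C+1}$. Then, up to $Ce^{-cb}$ in total variation, the first and last cells of the window are independent given $Y$. Hence so are the observations $X$ before the window and the block $Z$ after it.

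Finally we use the subadditivity argument of Daskalakis and Pan [26]. Suppose $X$ and $Z$ are independent given $Y$ under both laws. The conditional values $a_X,a_Z\le1$ of $\int\sqrt{pp'}$ satisfy $a_Xa_Z\ge a_X+a_Z-1$. Therefore
$$\mathcal D(XYZ)\le\mathcal D(XY)+\mathcal D(YZ).$$
In our case this holds up to $M^Ce^{-cb}$.

Put $T=(N+1)b$. Bound the distance for the first $2T$ observations by (3.3), and then add one block at a time. By (C2), each window used is stationary up to $Ce^{-cT}$. Summing over the blocks gives (3.15). ∎

## References

[1] M. Shcherbina, B. Tirozzi: Generalization and learning error for non linear perceptron. Math. Comput. Modelling **35**, 2002.

[2] S.-I. Amari: A universal theorem on learning curves. Neural Networks **6**, 161–166, 1993.

[3] B. Clarke, A. Barron: Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inform. Theory **36**, 453–471, 1990.

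[4] S. Watanabe: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press, 2009.

[5] E. Hung: Parameter estimation in chaotic systems. MIT AI Laboratory Technical Report 1541, 1995.

[6] W. Horbelt, J. Timmer: Asymptotic scaling laws for precision of parameter estimates in dynamical systems. Phys. Lett. A **310**, 269–280, 2003.

[7] V. Pisarenko, D. Sornette: Statistical methods of parameter estimation for deterministically chaotic time series. Phys. Rev. E **69**, 036122, 2004.

[8] K. McGoff, S. Mukherjee, A. Nobel, N. Pillai: Consistency of maximum likelihood estimation for some dynamical systems. Ann. Statist. **43**, 1–29, 2015.

[9] K. McGoff, S. Mukherjee, N. Pillai: Statistical inference for dynamical systems: a review. Statist. Surveys **9**, 209–252, 2015.

[10] V. Baladi, M. Benedicks, D. Schnellmann: Whitney–Hölder continuity of the SRB measure for transversal families of smooth unimodal maps. Invent. Math. **201**, 773–844, 2015.

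[11] A. Avila, M. Lyubich, W. de Melo: Regular or stochastic dynamics in real analytic families of unimodal maps. Invent. Math. **154**, 451–550, 2003.

[12] M. Benedicks, L. Carleson: On iterations of $1-ax^2$ on $(-1,1)$. Ann. Math. **122**, 1–25, 1985.

[13] M. Hayashi: General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inform. Theory **52**, 1562–1575, 2006.

[14] G. Keller, T. Nowicki: Spectral theory, zeta functions and the distribution of periodic points for Collet–Eckmann maps. Comm. Math. Phys. **149**, 31–69, 1992.

[15] L.-S. Young: Recurrence times and rates of mixing. Israel J. Math. **110**, 153–188, 1999.

[16] J. Rivera-Letelier, W. Shen: Statistical properties of one-dimensional maps under weak hyperbolicity assumptions. Ann. Sci. Éc. Norm. Supér. **47**, 1027–1083, 2014.

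[17] J. Rivera-Letelier: Asymptotic expansion of smooth interval maps. Astérisque **416**, 2020.

[18] J.-R. Chazottes, S. Gouëzel: Optimal concentration inequalities for dynamical systems. Comm. Math. Phys. **316**, 843–889, 2012.

[19] M. Tsujii: Positive Lyapunov exponents in families of one dimensional dynamical systems. Invent. Math. **111**, 113–137, 1993.

[20] B. Gao, W. Shen: Summability implies Collet–Eckmann almost surely. Ergodic Theory Dynam. Systems **34**, 1184–1209, 2014.

[21] A. Avila, C. G. Moreira: Statistical properties of unimodal maps: smooth families with negative Schwarzian derivative. Astérisque **286**, 81–118, 2003; arXiv:math/0105221.

[22] F. Ledrappier: Some properties of absolutely continuous invariant measures on an interval. Ergodic Theory Dynam. Systems **1**, 77–93, 1981.

[23] A. Avila, C. G. Moreira: Statistical properties of unimodal maps: physical measures, periodic orbits and pathological laminations. Publ. Math. IHÉS **101**, 1–67, 2005.

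[24] H. Brascamp, E. Lieb: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. **22**, 366–389, 1976.

[25] D. Guo, S. Shamai, S. Verdú: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory **51**, 1261–1282, 2005.

[26] C. Daskalakis, Q. Pan: Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. Proceedings of COLT, 2017.
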